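# A Short Proof of the Growth Law for Random Knapsacks

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A knapsack of capacity 1 is to be filled from $n$ independent, identically distributed objects. Weights are positive, values lie in $(0,1)$, and the ratio of value to weight has a density that is positive for large arguments. Mamer and Schilling found the asymptotic value, in probability, of the best filling under these conditions and a concavity assumption. We prove their theorem by applying Chebyshev's inequality to three sums. The proof makes no use of concavity and gives an explicit error bound.

## 1 INTRODUCTION

Let $(W_1,X_1),\dots,(W_n,X_n)$ be independent copies of a random pair $(W,X)$, and put

$$V_n=\max\Big\{\sum_{i=1}^n X_i\delta_i \;:\; \sum_{i=1}^n W_i\delta_i\le 1,\ \ \delta_i\in\{0,1\}\Big\}. \tag{1.1}$$

Object $i$ has weight $W_i$ and value $X_i$, and $\delta_i$ records whether it is packed.

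Frieze and Clarke (1984) determined the growth of $V_n$ for independent uniform weights and values. Mamer and Schilling (1988) did so for the general class of distributions described in section 2. Our purpose is to give a simpler proof of their theorem.

Their argument traps the greedy solution between two selections, each consisting of all objects whose ratio of value to weight reaches some threshold. The two thresholds must be far enough apart to absorb the fluctuations in weight, yet close enough to give asymptotically equal values. They are produced by a diagonal construction and compared by means of a concavity assumption. A bound on the error of the greedy algorithm then leads back to $V_n$.

We use only the threshold at which the selected objects have expected total weight 1. As a Lagrange multiplier, it bounds $V_n$ from above. For the lower bound we discard each selected object with a small probability $\varepsilon$. This multiplies both expected weight and expected value by exactly $1-\varepsilon$, so there is no second threshold to construct or compare. Nor is there any sorting, greedy algorithm or integrality gap.

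Each device has a history. The functions $F$ and $G$ below, and the use of Chebyshev's inequality with the bound on the weight of a selected object, come from Mamer and Schilling. The multiplier inequality is classical (Everett (1963)), and Meanti, Rinnooy Kan, Stougie and Vercellis (1990) used Lagrangian relaxation for random knapsacks whose capacity grows with $n$. For objects of equal value, the same threshold appears in Coffman, Flatto and Weber (1987) and Bruss and Robertson (1991). Steele (2016) and Arlotto and Xie (2020) bound the expected optimum in that case by arguments close to our upper bound, and Jiang and Zhang (2020) give such a bound for unequal values. Scaling down a random selection to make it feasible is the idea of randomized rounding (Raghavan and Thompson (1987)). What we contribute is the observation that these devices together give the whole theorem in a few lines.

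Section 2 contains the proof. Section 3 gives two examples, the second of which uses the same argument to recover Schilling's (1990) asymptotic value for a fixed number of constraints with independent uniform data.

## 2 RESULTS

Our one hypothesis is the first of the two made by Mamer and Schilling:

> **(A1)** $W>0$, $0<X<1$, and $X/W$ has a density that is positive on some half-line $[t_0,\infty)$, where $t_0>0$.

DEFINITIONS: The notation $Z_n\sim x_n$ means that $P(|Z_n/x_n-1|\le\eta_n)\to1$ for some sequence of numbers $\eta_n\to0$. For $t>0$ set

$$F(t)=E\big(W\cdot 1_{\{X\ge tW\}}\big),\qquad G(t)=E\big(X\cdot 1_{\{X\ge tW\}}\big).$$

The first lemma shows that the statement of the theorem makes sense. The second is a form of Chebyshev's inequality.

**Lemma 1** *For all large $n$ there is exactly one $t_n=F^{-1}(1/n)$ with $F(t_n)=1/n$, and $t_n\to\infty$.*

Proof: Since $X\ge tW$ forces $W<1/t$, we have $F(t)\le 1/t$. The function $F$ is nonincreasing, and it is continuous by dominated convergence because $X/W$ has no atoms. By (A1) it is strictly decreasing on $[t_0,\infty)$. So it maps that half-line one-to-one onto $(0,F(t_0)]$, and both claims follow. ■

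**Lemma 2** *If $Z$ is a sum of independent random variables with values in $[0,1]$, and $EZ\le a$, then $P(|Z-EZ|>\varepsilon a)\le 1/(\varepsilon^2a)$ for all $\varepsilon>0$.*

Proof: Each term $Y$ has $\operatorname{Var}Y\le EY^2\le EY$. Hence $\operatorname{Var}Z\le a$, and Chebyshev's inequality applies. ■

**Theorem 1** *Under (A1), $V_n\sim n\cdot G\circ F^{-1}(1/n)$. More precisely, if $nF(t)=1$ and $\mu=nG(t)$, then for $0<\varepsilon<1$*

$$P\big((1-2\varepsilon)\mu\le V_n\le(1+\varepsilon)\mu\big)\ \ge\ 1-\frac{3}{\varepsilon^2t}. \tag{2.1}$$

Proof: Toss an independent coin for each object, showing heads with probability $1-\varepsilon$. Let $\delta_i=1$ if $X_i\ge tW_i$ and coin $i$ shows heads, and let $\delta_i=0$ otherwise. Consider three sums, whose means follow from $nF(t)=1$ and $nG(t)=\mu$:

$$\begin{aligned}
U&=\sum_i (X_i-tW_i)^+, &\qquad EU&=\mu-t,\\
L&=\sum_i X_i\delta_i, & EL&=(1-\varepsilon)\mu,\\
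S&=\sum_i tW_i\delta_i, & ES&=(1-\varepsilon)t.
\end{aligned}$$

In each sum the terms are independent and lie in $[0,X_i]\subset[0,1]$. Also $\mu\ge t$, because $U\ge0$. Apply Lemma 2 to $U$ and $L$ with $a=\mu$, and to $S$ with $a=t$. With probability at least $1-3/(\varepsilon^2t)$ we then have

$$t+U\le(1+\varepsilon)\mu,\qquad L\ge(1-2\varepsilon)\mu,\qquad S\le t.$$

The last inequality says that $\delta$ is feasible in (1.1), so $V_n\ge L$. On the other hand, every feasible $\delta'$ satisfies

$$\sum_i X_i\delta_i'\ \le\ t+\sum_i (X_i-tW_i)\delta_i'\ \le\ t+U, \tag{2.2}$$

so $V_n\le t+U$. This proves (2.1). The first assertion follows on taking $t=t_n$ and $\varepsilon=t_n^{-1/3}$, since $t_n\to\infty$. ■

*Remark.* Mamer and Schilling's second hypothesis, (A2), asks that $H=G\circ F^{-1}$, with $H(0)=0$, be concave on some interval $[0,c]$. We did not use it, and in fact it follows from (A1). Fix $0<c<F(t_0)$. Taking expectations in $(X-tW)1_{\{X\ge sW\}}\le(X-tW)^+$ gives $G(s)-tF(s)\le G(t)-tF(t)$ for all $s,t>0$. Hence

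$$H(x)\le H(y)+F^{-1}(y)\,(x-y)\qquad\text{for } x,y\in(0,c].$$

This also holds at $x=0$, because $G(t)\ge tF(t)$. The graph of $H$ thus lies below a supporting line at each $y\in(0,c]$, so $H$ is concave on $[0,c]$.

## 3 Examples

**Example 1** (Frieze and Clarke, 1984). Let $W$ and $X$ be independent and uniform on $(0,1)$. For $t\ge1$ we have $F(t)=1/(6t^2)$ and $G(t)=1/(3t)$. So for $n\ge6$ the threshold is $t=\sqrt{n/6}$, and $\mu=2t=\sqrt{2n/3}$. Taking $\varepsilon=K/\sqrt t$ in (2.1) gives

$$P\Big(\big|V_n-\sqrt{2n/3}\,\big|>4K\,(n/6)^{1/4}\Big)\le \frac{3}{K^2}\qquad\text{for } 0<K<(n/6)^{1/4}.$$

**Example 2** (Schilling, 1990). Fix $m$, and let $V_n^{(m)}$ be the maximum of $\sum_i X_i\delta_i$ over $\delta\in\{0,1\}^n$ subject to

$$\sum_i W_{ik}\delta_i\le1\qquad\text{for } k=1,\dots,m,$$

where all the $X_i$ and $W_{ik}$ are independent and uniform on $(0,1)$. Mamer and Schilling derive the sharp upper bound for $V_n^{(m)}$ from their theorem, but refer to separate work of Schilling for the matching lower bound. The proof above gives both.

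Let $n\ge(m+2)!$, and put

$$W_i=\sum_{k=1}^m W_{ik},\qquad t=\Big(\frac{n}{(m+2)!}\Big)^{\frac1{m+1}}\ge1,\qquad \mu=(m+1)t.$$

On $(0,1)$ the density of $W_i$ is $w^{m-1}/(m-1)!$. Integrating over $0<w\le x/t$, $0<x<1$, we find

$$nE\big(W_i1_{\{X_i\ge tW_i\}}\big)=\frac{nm}{(m+2)!\,t^{m+1}}=m,\qquad nE\big(X_i1_{\{X_i\ge tW_i\}}\big)=\frac{n(m+1)}{(m+2)!\,t^{m}}=\mu.$$

Define $\delta$, $U$ and $L$ as before, and replace $S$ by the $m$ sums $S_k=\sum_i tW_{ik}\delta_i$. All terms again lie in $[0,1]$. The means are $EU=\mu-mt$, $EL=(1-\varepsilon)\mu$ and, by symmetry in $k$, $ES_k=(1-\varepsilon)t$.

If every $S_k\le t$, then $\delta$ is feasible and $V_n^{(m)}\ge L$. Every feasible $\delta'$ has $\sum_i W_i\delta_i'\le m$, so the computation (2.2) gives $V_n^{(m)}\le mt+U$. Lemma 2, applied to these $m+2$ sums, now yields

$$P\big((1-2\varepsilon)\mu\le V_n^{(m)}\le(1+\varepsilon)\mu\big)\ge1-\frac{m+2}{\varepsilon^2t}.$$

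With $\varepsilon=t^{-1/3}$ we conclude that

$$V_n^{(m)}\sim(m+1)\Big(\frac{n}{(m+2)!}\Big)^{\frac1{m+1}}.$$
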